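# When Should a Lazy Learner Switch?

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazy form of Online Frank-Wolfe replaces its decision in round $t$ with probability $t^{-a}$, whatever the data. We ask which data-independent switching rule is best, and what such rules lose. One rule serves every online problem in which the adversary may pass: take $a=1$ and restart periodically, at a secret random phase. It matches the regret of any data-independent rule within a factor of two, using logarithmically more updates. The underlying simulation theorem has exactly the optimal overhead.

Secrecy is essential. On the trace norm ball, regret $\tilde O(\sqrt T)$ takes $\tilde\Theta(T^{3/4})$ updates with independent coins of public biases, and $\tilde\Theta(\sqrt T)$ with the secret phase. Looking at the data can help exponentially: for squared loss on an interval, it reduces the updates needed for polylogarithmic regret from $\tilde\Theta(\sqrt T)$ to a polylogarithm.

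## 1. Introduction

An online learner that routes traffic or serves recommendations should rarely change its decision. The lazy algorithm of Kalai & Vempala (2005) achieves this by switching only when the observed costs require it. Hazan & Kale (2012) pointed out a simpler mechanism. The Frank-Wolfe iterate
$$x_{t+1}=(1-t^{-a})x_t+t^{-a}v_t$$
is the mean of a random point that is replaced by $v_t$ with probability $t^{-a}$. The switching times can therefore be drawn before any data arrive.

We call a random set of update times drawn in advance a *clock*. A *fixed* clock is deterministic, as in ordinary batching. A *coin* clock includes each round independently, with probabilities known to the adversary. A general clock may have arbitrary correlations, and it is not evident that any one clock should suit all problems.

We show that one does. The *harmonic clock* divides time into equal periods, starting at a uniformly random phase, and updates in the $i$-th round of each period with probability $1/i$.

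**Theorem 1.1.** *Consider any online problem with costs in $[-1,1]$ that allows the zero cost function. Suppose that some learner, on some clock, has regret $R$ with $S$ expected updates. Then:*

1. *A learner on the harmonic clock has regret at most $2R$ with $O(S\log(2T/S))$ updates.*
2. *A learner on a coin clock has regret at most $2R+2$ with $O(\sqrt{ST}+S\log T)$ updates.*

*For the two problems of Section 1.1, the following numbers of updates are necessary and sufficient, up to polylogarithmic factors:*

| Update times | Trace norm ball, regret $\tilde O(\sqrt T)$ | Squared loss, regret $\tilde O(1)$ |
|---|---|---|
| *Fixed clock* | $T$ | $T$ |
| *Coin clock* | $T^{3/4}$ | $\sqrt T$ |
| *Any clock* | $\sqrt T$ | $\sqrt T$ |
| *Data-dependent* | $\sqrt T$ | $1$ |

The theorem has three main consequences.

**A universal clock.** The update times can be chosen from the budget alone, with no knowledge of the domain or the cost class. Convexity plays no role.

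**The price of coins.** Coins with public biases need at most the geometric mean of $S$ and $T$ updates, up to logarithms. The first column shows that this loss does occur, at $S=\sqrt T$.

**A limit on Frank-Wolfe step sizes.** For linear costs, any recursion $x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t$ with prescribed $\gamma_t$ has the same regret as its lazy sample, which runs on a coin clock. On the trace norm ball, steps $\gamma_t=t^{-a}$ with $0\le a<1$ therefore force regret $\tilde\Omega(T^{(1+2a)/3})$. This holds however the feasible points $v_t$ are computed.

### 1.1. Two Test Problems

Hazan and Kale's application to collaborative filtering combines a trace norm constraint with squared loss. We examine these two ingredients separately.

**Trace norm ball.** Decisions are $n\times n$ matrices of trace norm at most 1. Costs are $X\mapsto\langle G,X\rangle$ with $\|G\|_{\rm op}\le1$, which are exactly the linear functions bounded by 1 on the domain. The table refers to $\sqrt T<n\le{\rm poly}(T)$.

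**Squared loss on an interval.** Decisions are $x\in[0,1]$, and costs are $(x-y)^2$ with $y\in[-1,1]$. The best decision may lie at an endpoint, and this is what defeats every clock.

### 1.2. Discussion of Main Result

Against an oblivious adversary, expected cost depends only on the marginal law of each decision. A clock then matters only through the probability that each interval is a gap between consecutive updates. Cutting a gap into pieces cannot hurt the learner. The question becomes combinatorial: which distribution of piece lengths can be cut from every sparse clock? The answer comes from the cycle lengths of a random permutation, which the coins $1/i$ generate.

Independent coins fail because they produce too few short gaps at times the adversary cannot anticipate. On the trace norm ball, a learner needs such gaps to follow a brief trend and then withdraw.

All our bounds concern expected regret against oblivious adversaries. We count updates and make no claim about running time. We prove the logarithmic overhead optimal for exact simulation of decisions, but not for matching regret alone.

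### 1.3. Related Work

The closest work is that of Hazan & Kale (2012), whose lazy rule we study. The oracle complexity question they raised has been addressed by the $\Omega(T^{3/4})$ lower bounds of Aggarwal (2026), Sinha (2026) and Weibel et al. (2026). Those results restrict access to the domain. Our lower bounds allow full knowledge of it.

With data-dependent switching, the order $T/S$ for experts is classical (Kalai & Vempala, 2005; Geulen et al., 2010). For Lipschitz convex costs in dimension $d$, Agarwal et al. (2023) obtain $\tilde O(\sqrt T+\sqrt d\,T/S)$. For strongly convex costs, Sherman & Koren (2021) obtain $\tilde O(T/S^2)$ in fixed dimension, with a matching lower bound for a restricted family of algorithms. Jaghargh et al. (2019) use Poisson update times, and Qiao & Wu (2026) let the environment choose the update times. We know of no earlier comparison of all data-independent schedules.

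Several tools are borrowed. Lemma 3.1 is the Feller coupling (see Arratia et al., 2003). Universality at logarithmic cost recalls the restart schedules of Luby et al. (1993). Theorem 4.2 combines matrix exponentiated gradient (Tsuda et al., 2005) with the random-scale device of selective prediction (Drucker, 2013; Qiao & Valiant, 2019). The stop-loss rules in Lemma 4.1 are the filter rules of Alexander (1961).

## 2. Preliminaries

**Online problems.** A problem consists of a decision set $\mathcal K$ and a class of cost functions on it. The adversary fixes $f_1,\dots,f_T$ before play. The learner draws a random seed, and its decision $x_t$ is a function of the seed and $f_1,\dots,f_{t-1}$. Its regret is
$$\sup_{f_1,\dots,f_T}\Big(\mathbf E\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x)\Big).$$
A data-dependent learner uses at most $S$ updates if $1+\mathbf E\,\#\{t\ge2:x_t\ne x_{t-1}\}\le S$ for every cost sequence. We take $S$ to be an integer in $[1,T]$. Tildes hide factors polylogarithmic in $T$ and $n$, and $H_B=\sum_{i\le B}1/i$.

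**Definition 2.1.** *A clock is a random set $\Sigma\subseteq\mathbb Z$. A learner runs on $\Sigma$ if $\Sigma$ is determined by its seed and $x_t=x_{t-1}$ for all $t\in[2,T]\setminus\Sigma$. It uses $1+\mathbf E|\Sigma\cap[2,T]|$ updates. A gap is an interval $[s,s')$ between consecutive points of $\Sigma$.*

In particular, the learner knows its future update times. This also applies to coin clocks in our lower bounds.

**Definition 2.2.** *A clock is stationary if its law is translation invariant and it is almost surely unbounded in both directions. Its rate is $\Pr[0\in\Sigma]$. Its length law $w$ is the distribution of the length of the gap containing $0$.*

For a stationary clock, each interval of length $k$ is a gap with probability $w_k/k$.

**Standard facts.** For independent uniform signs $\sigma_i$, Khintchine's inequality gives $\mathbf E|\sum_i\sigma_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$. For symmetric matrices, the Golden-Thompson inequality gives ${\rm tr}\,e^{A+A'}\le{\rm tr}(e^Ae^{A'})$.

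Let $\Delta_N$ be the set of positive semidefinite $N\times N$ matrices of trace 1. Taking twice the upper right block maps $\Delta_{2n}$ onto the trace norm ball (see Jaggi & Sulovský, 2010). A cost $G$ lifts to $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, which has the same operator norm.

## 3. Algorithm and Analysis

### 3.1. Algorithm

The algorithm takes a distribution $\nu_I$ on $\mathcal K$ for each interval $I$, depending only on the costs revealed before $I$. The analysis extracts these distributions from the learner being simulated.

**Algorithm 1** Lazy learning on the harmonic clock

1. Input: period $B$ and distributions $\nu_I$.
2. Draw $U$ uniformly from $\{0,\dots,B-1\}$.
3. Given $U$, put each integer $t$ in $\Lambda$ independently with probability $1/i$, where $i=1+((t+U)\bmod B)$.
4. For $t=1,\dots,T$:
   - If $t=1$ or $t\in\Lambda$, draw $x_t\sim\nu_I$, where $I$ is the gap of $\Lambda$ containing $t$. Otherwise set $x_t=x_{t-1}$.
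   - Play $x_t$ and receive $f_t$.

The harmonic clock $\Lambda$ is stationary and has rate $H_B/B$.

### 3.2. Analysis

Both simulations in Theorem 1.1 come from one criterion on the length law.

**Theorem 3.1.** *Let a learner run on a stationary clock $\Sigma$ of rate at most $1/B$, where $B$ is a positive integer, and let $\pi_t$ be the law of its decision in round $t$. Let $\Lambda$ be a stationary clock whose length law satisfies*
$$w_k\ \ge\ \frac{w_{k+1}+\dots+w_B}{B-k}\qquad(1\le k<B),\tag{1}$$
*and suppose $\delta=\sum_{k>B}w_k<1$. Then some learner on $\Lambda$ has decision laws $\pi'_t\ge(1-\delta)\pi_t$, for every cost sequence and every $t$.*

*Proof.* We first add points to $\Sigma$ so that its length law becomes $\bar w_k=w_k/(1-\delta)$ for $1\le k\le B$.

For $1\le m\le B$, define a stationary clock $\Sigma^m\supseteq\Sigma$ as follows. Cut each gap of length $\ell$ into $\lfloor\ell/m\rfloor$ pieces of length $m$, followed by a remainder of length $r=\ell\bmod m$. Add the $i$-th round of the remainder to the clock independently with probability $1/i$. By Lemma 3.1 below, the remainder yields $1/k$ pieces of length $k$ in expectation, for each $k\le r$.

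Let $P_m$ be the length law of $\Sigma^m$. Let $q_\ell$ be the probability that a given interval of length $\ell$ is a gap of $\Sigma$, so that $\sum_\ell q_\ell\le1/B$. Summing over the position of $0$ in its gap gives, for $k<m$,
$$P_m(k)=\sum_\ell q_\ell\cdot k\cdot\frac{\mathbf 1[\ell\bmod m\ge k]}{k}\ \le\ \frac1B.\tag{2}$$
Also $P_m(k)=0$ for $k>m$, and hence $P_m(m)\ge1-(m-1)/B>0$. The triangular system
$$\sum_{m=k}^B\omega_mP_m(k)=\bar w_k\qquad(1\le k\le B)\tag{3}$$
therefore has a unique solution. Summing over $k$ shows that $\sum_m\omega_m=1$.

We prove $\omega_k\ge0$ by downward induction, the case $k=B$ being immediate. Put $W=\sum_{m>k}\omega_m$. By (3) and (2),
$$\sum_{j>k}\bar w_j=\sum_{m>k}\omega_m\Big(1-\sum_{j\le k}P_m(j)\Big)\ge W\Big(1-\frac kB\Big).$$
Using (2) again and then (1),
$$\sum_{m>k}\omega_mP_m(k)\le\frac WB\le\frac{\sum_{j>k}\bar w_j}{B-k}\le\bar w_k.$$
Thus $\omega_k\ge0$ by (3).

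Draw $m\sim\omega$ and set $\Sigma'=\Sigma^m$. This clock is stationary with length law $\bar w$, and the given learner also runs on it.

Now let $I$ be an interval that meets $[1,T]$ and is a gap of $\Sigma'$ with positive probability. Let $\nu_I$ be the law of the decision held during $I$, conditional on $I$ being a gap of $\Sigma'$. The conditioning event depends only on the seed, so $\nu_I$ depends only on costs before $I$. Moreover,
$$\pi_t=\sum_{I\ni t}\frac{\bar w_{|I|}}{|I|}\,\nu_I.$$
The new learner draws from $\nu_I$ on each gap $I$ of $\Lambda$ with $|I|\le B$, and plays a fixed point on longer gaps. Each such $I$ is a gap of $\Lambda$ with probability $(1-\delta)\bar w_{|I|}/|I|$, which proves the claim. $\square$

**Lemma 3.1.** *Mark each $i\in\{1,\dots,r\}$ independently with probability $1/i$, and also mark $r+1$. For $1\le k\le r$, the expected number of gaps of length $k$ is $1/k$.*

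*Proof.* The last mark in $[1,r]$ is $s$ with probability $\frac1s\prod_{i=s+1}^r\frac{i-1}i=\frac1r$. Given $s$, the earlier gaps come from the same process with $s-1$ in place of $r$. By induction, the expected number is $\frac1r+\frac{r-k}r\cdot\frac1k=\frac1k$. $\square$

The harmonic clock meets (1) with equality, and no clock can save more than one update over it.

**Theorem 3.2.** *Algorithm 1 exactly reproduces the decision laws of any learner on any stationary clock of rate at most $1/B$. It uses $1+(T-1)H_B/B$ updates. Every clock with this simulation property uses at least $TH_B/B$ updates.*

*Proof.* By Lemma 3.1, the harmonic clock has $w_k=\frac1B\cdot k\cdot\frac1k=\frac1B$ for $k\le B$. Theorem 3.1 applies with $\delta=0$.

For the lower bound, fix $h\le B$ and $0<\theta<h/B$. Consider the following learner on $\mathcal K=[0,1]$. With probability $\theta$, it uses a randomly shifted grid of spacing $h$, and plays $s/T$ at an update in round $s$, including $s=1$. Otherwise it plays $0$ throughout, on a randomly shifted grid coarse enough that the total rate is at most $1/B$.

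The decision $s/T$ has probability zero outside the rounds $[s,s+h)$. Let $L_t$ be the length of the piece containing $t$ when the simulating clock cuts $[1,T]$. Whenever the simulator plays a nonzero point, $L_t\le h$ almost surely. Letting $\theta\to h/B$ gives $\Pr[L_t\le h]\ge h/B$.

So $L_t$ is stochastically at most uniform on $\{1,\dots,B\}$. The number of updates is therefore $\sum_t\mathbf E[1/L_t]\ge TH_B/B$. $\square$

## 4. Regret Bounds

### 4.1. Arbitrary Problems

**Theorem 4.1.** *Under the hypotheses of Theorem 1.1, Algorithm 1 with $B=\lfloor T/S\rfloor$ attains regret $2R$ with at most $1+2S(1+\ln(T/S))$ updates. Identical independent coins attain regret $2R+2$ with $O(\sqrt{ST}+S\log T)$ updates.*

*Proof.* Tile $\mathbb Z$ with windows of length $T$, at a uniformly random shift. Run an independent copy of the given learner in each window, feeding it zero costs outside $[1,T]$. The resulting clock is stationary, with rate at most $S/T\le1/B$. At most two windows meet $[1,T]$, so the regret is at most $2R$. Theorem 3.2 and $B\ge T/(2S)$ give the first claim.

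For the second, use coins of bias
$$p=\min\Big\{1,\ \max\Big\{\sqrt{2/B},\ \frac{2\ln(2T)}B\Big\}\Big\}.$$
This gives the stated number of updates. If $p=1$ there is nothing more to prove. Otherwise $B>2$, and the length law is $w_k=kp^2(1-p)^{k-1}$. It is nondecreasing up to $\lfloor1/p\rfloor$ and nonincreasing afterwards, so (1) holds for $k\ge1/p$. For $k<1/p\le B/2$, it holds because $w_k\ge p^2\ge2/B\ge1/(B-k)$. Finally,
$$\delta=(1+pB)(1-p)^B\le2e^{-pB/2}\le1/T.$$
The simulation of Theorem 3.1 thus adds at most $2\delta T\le2$ to the regret. $\square$

### 4.2. The Trace Norm Ball

#### 4.2.1. Upper Bounds

By Theorem 4.1, it is enough to design a learner on whichever clock is easiest to analyze.

**Theorem 4.2.** *For $S\ge3$, some clock with at most $S$ updates admits regret*
$$O\Big(\sqrt{T\log(2n)}+\frac TS\log(2n)\log^2T\Big).$$
*With $S$ updates, the harmonic clock admits regret $\tilde O(\sqrt T+T/S)$, and a coin clock admits regret $\tilde O(\sqrt T+T/S^{2/3})$.*

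*Proof.* We work on $\Delta_N$ with $N=2n$, and symmetric costs $A_t$ of operator norm at most 1. Unmarked norms are Frobenius norms. Divide time into blocks of length $B=2^J$, padding the last with zero costs, and suppose $12\eta J^2B\le1$.

Fix a block, and let $C$ be the sum of all earlier costs. Define
$$X=\frac{e^{-\eta C}}{{\rm tr}\,e^{-\eta C}},\qquad\Psi=X^{1/2},\qquad m_t=\langle A_t,X\rangle,\qquad h_t=(A_t-m_t{\rm Id})\Psi.$$
Then $\|\Psi\|=1$, $h_t\perp\Psi$ and $\|h_t\|\le1$. For $Z\perp\Psi$, the matrix $\rho(Z)=(\Psi+Z)(\Psi+Z)^\top/(1+\|Z\|^2)$ lies in $\Delta_N$, and
$$\langle A_t,\rho(Z)\rangle-m_t=\frac{2\langle h_t,Z\rangle+\langle Z,(A_t-m_t{\rm Id})Z\rangle}{1+\|Z\|^2}\le2\langle h_t,Z\rangle+3\|Z\|^2.\tag{4}$$

Draw $j$ uniformly from $\{0,\dots,J-1\}$. Then draw a uniform dyadic subinterval of the block of length $2^{j+1}$, with left half $I$ and right half $I'$. Write $h(I)=\sum_{t\in I}h_t$ and $c_j=2-(j+1)/J$. The learner plays $\rho(Z_t)$, where
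$$Z_t=-\eta c_jJB\,2^{-j}h(I)\ \text{ for }t\in I',\qquad Z_t=0\ \text{ otherwise}.$$
This takes at most three updates per block, at times independent of the data.

Let $V_j=\sum_{|I|=2^j}\|h(I)\|^2$, summed over dyadic subintervals of the block. Each pair $(I,I')$ at level $j$ has probability $2^{j+1}/(JB)$. Hence
$$\mathbf E\sum_t\langle h_t,Z_t\rangle=-\eta\sum_{j<J}c_j(V_{j+1}-V_j)=-\eta\Big(V_J-2V_0+\frac1J\sum_{j<J}V_j\Big),$$
$$\mathbf E\sum_t\|Z_t\|^2\le8\eta^2JB\sum_{j<J}V_j.$$
Put $m=\sum_tm_t$. By (4) and the condition on $\eta$, the expected cost of the block is at most $m-2\eta V_J+4\eta V_0$.

Let $D$ be the sum of the block's costs. Then $V_J=\langle(D-m\,{\rm Id})^2,X\rangle$ and $\eta\|D-m\,{\rm Id}\|_{\rm op}\le1$. Golden-Thompson and the bound $e^{-u}\le1-u+u^2$ on $[-1,1]$ give
$$\ln{\rm tr}\,e^{-\eta(C+D)}\le\ln{\rm tr}\,e^{-\eta C}-\eta m+\eta^2V_J.$$
Summing over blocks yields $\sum m\le\lambda_{\min}(\sum_tA_t)+\eta^{-1}\ln N+\eta\sum V_J$. The regret is therefore at most $\eta^{-1}\ln N+4\eta T$.

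Take $B$ to be the least power of two that is at least $T/\lfloor S/3\rfloor$, and $\eta=\min\{\sqrt{\ln N/T},\,1/(12J^2B)\}$. This proves the first bound. Theorem 4.1 transfers it to the harmonic clock.

For coins, the first bound and Theorem 4.1 give regret $\tilde O(\sqrt{T'})$ with $O(T'^{3/4})$ updates on any horizon $T'$. Group the $T$ rounds into $T'=\min\{T,\lfloor cS^{4/3}\rfloor\}$ nearly equal batches, for a small constant $c$. Divide each batch's total cost by $\lceil T/T'\rceil$, and flip coins only at the starts of batches. The regret is $\tilde O(T/\sqrt{T'})$. Budgets too small for these two reductions are covered by the trivial bound $2T$. $\square$

#### 4.2.2. Lower Bounds

**Theorem 4.3.** *Let $n>\sqrt T$ and $S\ge2$. With at most $S$ updates, the regret is:*

1. *$\Omega(T/\sqrt S)$ on every fixed clock;*
2. *$\Omega(\sqrt T+T/S)$ for every learner;*
3. *$\Omega\big(T/(S^2\log S)^{1/3}\big)$ on every coin clock.*

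*Proof.* The first two parts are standard, and use the costs $\pm X_{11}$. On a fixed clock, draw one random sign per gap. The learner's expected cost is zero, and Khintchine's inequality gives regret at least $T/\sqrt{2S}$. One sign per round gives $\sqrt{T/2}$ for every learner.

If $32S^2\le T$, use $32S^2$ batches of length $b=\lfloor T/(32S^2)\rfloor$, with one sign each. Each switch saves the learner at most $2b$ relative to keeping its first decision of the batch, so its expected cost is at least $-2bS$. The best point has expected cost at most $-4bS$. This proves part 2.

For part 3, let $k=\lceil C_0(S^2\ln S)^{1/3}\rceil$ for a large constant $C_0$. If $k^2>T$, part 2 suffices. Otherwise form $k$ phases, each consisting of $k$ batches of length $b=\lfloor T/k^2\rfloor$. Put $M=k^2$ and $T_0=Mb\ge T/2$. Costs after round $T_0$ are zero.

*Reduction to $\Delta_n$.* We use costs $G_t=(A_t-2\,{\rm Id})/4$, where $A_t$ is symmetric and $\|A_t\|_{\rm op}\le2$. Thus $-{\rm Id}\preceq G_t\preceq0$. For every $X$ in the trace norm ball, some $X'\in\Delta_n$ satisfies $X'\succeq(X+X^\top)/2$, and replacing $X$ by $X'$ increases no such cost. It therefore suffices to bound the regret on $\Delta_n$ for the costs $A_t$.

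*Choosing the active batches.* Add to the clock the first round of every phase and the round $T_0+1$. The inclusion probabilities $p_t$ on $[1,T_0+1]$ now sum to at most $S'=S+k+1$. Let $q_a$ be their sum over batch $a$, with $q_{M+1}=1$ and $q_a=0$ afterwards. Put $\mu=2S'/M$. Call a batch $a\le M$ *good* if
$$q_a+\dots+q_{a+r}\le\mu(r+1)\quad\text{for all }r\ge0.$$
Scanning from the left covers the other batches by disjoint runs, each of mass greater than $\mu$ times its length. Hence at most $S'/\mu=M/2$ batches are not good.

Let $\sigma_a$ be an independent uniform sign for good $a$, and zero otherwise. Let $e_0,\dots,e_k$ be orthonormal. Throughout batch $a$ of phase $i$, use
$$A_t=\sigma_a(e_0e_i^\top+e_ie_0^\top)+e_ie_i^\top.$$

*The learner's cost.* Condition on the seed. Consider a gap $[s,s')$ of length $\ell$, with $s$ in batch $a$ and $s'$ in batch $a+r$. It lies within a single phase $i$. The matrix $X$ held on it is independent of the signs after batch $a$, and $X_{ii}\ge X_{0i}^2$. So its expected cost is at least
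$$\min_x\big(\ell x^2-2|\sigma_a||x|\min(\ell,b)\big)=-\sigma_a^2\frac{\min(\ell,b)^2}\ell\ge-\sigma_a^2\frac{3b}{r+1}.$$
The last step uses $\ell\ge(r-1)b$ when $r\ge2$.

By independence, $[s,s')$ is a gap with probability at most $p_sp_{s'}$. For good $a$, summation by parts gives $\sum_{r\ge0}q_{a+r}/(r+1)\le\mu H_{M+1}$. The learner's total expected cost is thus at least
$$-3bS'\mu H_{M+1}=-6T_0S'^2H_{M+1}/k^4.\tag{5}$$

*The comparator's cost.* Let $Y_i=b\sum_a\sigma_a$, summed over phase $i$, and let $k_i\le k$ count its good batches. Then
$$\sum_i\mathbf E|Y_i|\ge\sum_i\frac{bk_i}{\sqrt{2k}}\ge\frac{T_0}{2\sqrt{2k}}.$$
Set $\alpha=1/(4\sqrt k)$ and $u=\frac{\sqrt{15}}4e_0-\alpha\sum_i{\rm sign}(Y_i)e_i$, with ${\rm sign}(0)=1$. This is a unit vector, and $uu^\top$ has expected cost at most
$$-\sqrt2\,\alpha\sum_i\mathbf E|Y_i|+\alpha^2T_0\le-\frac{T_0}{16k}.\tag{6}$$
For large $C_0$ we have $k^3\ge192S'^2H_{M+1}$. Then (5) and (6) give regret at least $T_0/(32k)$ for the costs $A_t$. $\square$

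### 4.3. Squared Loss on an Interval

#### 4.3.1. Data-Independent Updates

For this problem, Hazan and Kale's exponent $a=1/2$ already gives a nearly optimal clock.

**Theorem 4.4.** *With $S\le T/4$ updates, the regret is at least $T/(2S)$ on every fixed clock and at least $2^{-16}T/S^2$ on every clock. A coin clock with $O(\sqrt T)$ updates admits regret $O(\log T)$.*

*Proof.* On a fixed clock, let $y_t$ be one random sign per gap. In expectation the learner does no better than the point $0$. The best point improves on $0$ by $(\sum_ty_t)_+^2/T$, which has mean at least $T/(2S)$.

For a general clock, form $4S$ blocks of length $b=\lfloor T/(4S)\rfloor$, and put $\epsilon=b/(4T)\ge1/(32S)$. Let $E_i$ be the event that block $i$ has no update after its first round. At least $2S$ blocks have $\Pr[E_i]\ge1/2$; call them quiet. Let $\xi_i$ be the first decision in block $i$ when $y_t\equiv\epsilon$.

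If every quiet block has $\mathbf E[(\xi_i-\epsilon)^2\mathbf 1_{E_i}]\ge\epsilon^2/16$, then this constant sequence causes regret at least $2Sb\epsilon^2/16\ge\epsilon^2T/64$.

Otherwise, by Cauchy-Schwarz, some quiet block has $\mathbf E[\xi_i\mathbf 1_{E_i}]\ge\epsilon/4$. Use $y_t=\epsilon$ before that block, $y_t=-1$ within it, and $y_t=0$ afterwards. The clock ignores the data, so the joint law of $(\xi_i,\mathbf 1_{E_i})$ is unchanged. Relative to the point $0$, the learner gains at most $\epsilon^2T$ before the block, loses at least $b\epsilon/2=2\epsilon^2T$ within it, and gains nothing later. Either case gives the claimed bound.

For the upper bound, let $a_t$ minimize
$$\Phi_t(x)=x^2-\ln x-\ln(1-x)+\sum_{s<t}f_s(x),$$
and put $d_t=a_{t+1}-a_t$. The optimality conditions give
$$|d_t|\Big(2t+\frac1{a_ta_{t+1}}+\frac1{(1-a_t)(1-a_{t+1})}\Big)=|f_t'(a_{t+1})|\le4.$$
Hence $|d_t|\le2/t$. By the AM-GM inequality, also $-a_t\sqrt{2/t}\le d_t\le(1-a_t)\sqrt{2/t}$. With $\gamma_t=\min\{1,2/\sqrt t\}$, the point $v_t=a_t+d_t/\gamma_t$ is therefore feasible.

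Start at $a_1$, and after round $t$ replace the decision by $v_t$ with probability $\gamma_t$. Then $\mathbf Ex_t=a_t$ and
$${\rm Var}\,x_{t+1}=(1-\gamma_t)\big({\rm Var}\,x_t+d_t^2/\gamma_t\big).$$
Induction gives ${\rm Var}\,x_t\le2/t$, so $\mathbf Ef_t(x_t)\le f_t(a_{t+1})+10/t$. The be-the-leader inequality of Kalai & Vempala (2005) gives $\sum_tf_t(a_{t+1})\le\Phi_1(x)+\sum_tf_t(x)$ for all $x\in(0,1)$. Take $x$ to be the point of $[\frac1{2T},1-\frac1{2T}]$ nearest to the best decision. $\square$

#### 4.3.2. Data-Dependent Updates

**Theorem 4.5.** *A data-dependent learner attains regret $O(\log^2T)$ with $O(\log^6T)$ updates.*

*Proof.* Put $J=\lceil\log_2T\rceil$ and $F_\tau=\sum_{t\le\tau}f_t$. Suppose a block of length $B$ begins after $\tau\ge1$ rounds. Let $a$ minimize $F_\tau$ on $[0,1]$, and set $\eta=2/\tau$ and $g_t=(y_t-a)/2$. For feasible $a+z$,
$$f_t(a+z)=f_t(a)-4g_tz+z^2,\qquad F_\tau(a+z)\ge F_\tau(a)+\tau z^2.$$
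With sums taken over the block, it follows that
$$\min F_{\tau+B}-\min F_\tau\ \ge\ \sum_tf_t(a)-4\max_{-a\le z\le1-a}\Big(z\sum_tg_t-\frac{z^2}{2\eta}\Big).\tag{7}$$

While $\tau<2^{10}J^3$, use $B=1$ and play $a$. The cost exceeds the left side of (7) by at most $4/\tau$. The very first round contributes at most 4.

Afterwards use $B=\lfloor\tau/(2^{10}J^3)\rfloor$, truncating the last block. If $a\le1/2$, play $a+z_t$, with $z_t$ from Lemma 4.1 below. If $a>1/2$, apply the lemma to $-g_t$ and $1-a$, and play $a-z_t$. In both cases the decisions are feasible, and the expected cost exceeds the left side of (7) by at most $1800JB/\tau$.

The left sides telescope and $\sum B/\tau=O(\log T)$, so the regret is $O(\log^2T)$. There are $O(J^4)$ blocks, each with $O(J^2)$ expected updates. $\square$

**Lemma 4.1.** *Let $J\ge1$, $B\le2^J$, $a\ge0$ and $0<\eta\le2^{-9}/(BJ^3)$. Put $\psi(u)=\max_{z\ge-a}(uz-z^2/(2\eta))$. There is a randomized rule choosing $z_t\in[-a,1/2]$ from $g_1,\dots,g_{t-1}$, with $O(J^2)$ expected changes, such that for all $g\in[-1,1]^B$,*
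$$\mathbf E\sum_{t=1}^B(g_tz_t-z_t^2)\ \ge\ \psi\Big(\sum_tg_t\Big)-225\eta JB.$$

*Proof.* Round each $g_t$ independently and without bias to $\pm1$. This preserves $\mathbf E[g_tz_t]$, and $\psi$ is convex, so we may assume $g_t=\pm1$.

Let $Z_t$ be the partial sums and $M_t=-\min_{0\le s\le t}Z_s$. Put $M=M_B$ and $U=Z_B+M$. We take $z_t=z_t^-+z_t^+$ with $-a\le z_t^-\le0\le z_t^+\le1/2$. Then $z_t^2\le(z_t^-)^2+(z_t^+)^2$, so the two parts can be treated separately.

*The negative part.* Let $h(i)=\min\{a,2\eta\hat\imath\}$, where $\hat\imath$ is the least of $1,2,4,\dots$ exceeding $i$. Set $z_t^-=-h(M_{t-1})$, which changes $O(J)$ times. The steps taken while $M_{t-1}=i$ sum to $-1$ for $i<M$, and to $U$ for $i=M$. Thus
$$\sum_tg_tz_t^-=\sum_{i<M}h(i)-h(M)U.$$
Put $\kappa=\min\{a,\eta M\}$, so that $h(M)\le4\kappa+2\eta$. Since $\psi'(u)=\max\{\eta u,-a\}$, we have
$$\sum_{i<M}h(i)\ge\int_0^M\min\{a,2\eta u\}\,du\ge\psi(-M)+\frac{\kappa^2}{8\eta},\qquad\psi(Z_B)\le\psi(-M)-\kappa U+\frac{\eta U^2}2.$$
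Consequently,
$$\begin{aligned}\sum_t\big(g_tz_t^--(z_t^-)^2\big)-\psi(Z_B)&\ge\frac{\kappa^2}{8\eta}-(3\kappa+2\eta)U-\frac{\eta U^2}2-B(32\kappa^2+8\eta^2)\\&\ge-37\eta U^2-3\eta B.\end{aligned}\tag{8}$$
The last step uses $3\kappa U\le\kappa^2/(16\eta)+36\eta U^2$, together with $\eta B\le2^{-9}$ and $U\le B$.

*Clipped walks.* The positive part must earn back $37\eta U^2$. For an integer $c\ge1$, let $r_0^c=0$, and let $r_t^c$ be $r_{t-1}^c+g_t$ clipped to $[0,c]$. Let $u_c$ count the steps clipped at $c$.

The product $g_tr_{t-1}^c$ equals $c$ at such a step, and $0$ at a step clipped at zero. At any other step it equals $((r_t^c)^2-(r_{t-1}^c)^2-1)/2$. Hence
$$\sum_tg_tr_{t-1}^c\ge cu_c+\tfrac12(r_B^c)^2-\tfrac12B.$$
Define
$$Y_t=\sum_{j=0}^J\big(r_t^{2^j}-r_t^1\big)=\sum_{j<J}(J-j)\big(r_t^{2^{j+1}}-r_t^{2^j}\big),\qquad Q=\sum_{j<J}2^ju_{2^j}.$$
As $r_B^{2^J}=U$, we obtain
$$\sum_tg_tY_{t-1}\ge Q+U^2/2-3JB.\tag{9}$$

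For $c\ge2$, the difference $s^c=r^c-r^{c-1}$ takes values in $\{0,1\}$. It turns on exactly when an upward step is clipped for $r^{c-1}$ but not for $r^c$, at which point $r^c=c$. It turns off when $r^c$ returns to $0$. The number $n_c$ of times it turns on therefore satisfies
$$n_c=u_{c-1}-u_c,\qquad n_c\le B/c.$$

*A lazy estimate of $Y_t$.* For each $j<J$, draw $c_j$ uniformly from the integers in $(2^j,2^{j+1}]$. Keep the $i$-th on-period of $s^{c_j}$ with probability $1/i$. Let $\hat Y_t^j=(J-j)2^ji$ during that period if it is kept, and let $\hat Y_t^j=0$ at all other times.

Then $\hat Y_t=\sum_j\hat Y_t^j$ has mean $Y_t$, lies in $[0,J^2B]$, and changes at most $2JH_B=O(J^2)$ times in expectation. Since $\mathbf En_{c_j}\le u_{2^j}/2^j$,
$$\mathbf E\hat Y_t^2\le J\sum_jJ^24^j\,\mathbf En_{c_j}\le J^3Q.$$
Set $z_t^+=74\eta\hat Y_{t-1}$, which is at most $1/2$. By (9) and $74\eta BJ^3\le1$,
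$$\mathbf E\sum_t\big(g_tz_t^+-(z_t^+)^2\big)\ge37\eta U^2-222\eta JB.$$
Adding (8) finishes the proof. $\square$

Theorems 4.1–4.5 together prove Theorem 1.1.

They also show that Theorem 4.1 cannot be extended to data-dependent learners. Add the zero function to the squared losses, and scale all costs by $1/4$. The learner of Theorem 4.5 keeps its guarantees by skipping zero rounds. Against a clock, use zero costs outside one quiet block, and a common uniformly random target $y\in\{0,1\}$ inside it. The regret is then $\Omega(T/S)$.

## 5. Conclusions and Open Problems

The lazy rule of Online Frank-Wolfe becomes universal among data-independent rules when it is run with exponent one and restarted at a secret phase. Without a secret, no choice of coin biases matches it on the trace norm ball. Data-dependent updates can be exponentially more economical than either.

Three questions remain. Is the logarithmic overhead necessary when a clock only has to match regret? Can data-dependent updates save a polynomial factor when the costs are linear and form a symmetric convex set? Finally, our simulation reruns the original learner under a conditioned clock, and it would be useful to know when this can be done efficiently.

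## References

- Agarwal, N., Kale, S., Singh, K., and Thakurta, A. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.
- Aggarwal, V. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- Alexander, S. Price movements in speculative markets: trends or random walks. *Industrial Management Review*, 1961.
- Arratia, R., Barbour, A., and Tavaré, S. *Logarithmic Combinatorial Structures*. EMS, 2003.
- Drucker, A. High-confidence predictions under adversarial uncertainty. *ACM Trans. Computation Theory*, 2013.
- Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- Hazan, E. and Kale, S. Projection-free online learning. *ICML*, 2012.
- Jaggi, M. and Sulovský, M. A simple algorithm for nuclear norm regularized problems. *ICML*, 2010.
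- Jaghargh, M. R. K., Krause, A., Lattanzi, S., and Vassilvitskii, S. Consistent online optimization: convex and submodular. *AISTATS*, 2019.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- Qiao, M. and Valiant, G. A theory of selective prediction. *COLT*, 2019.
- Qiao, M. and Wu, K. Adversarially batched online learning. arXiv:2611.17500, 2026.
- Sherman, U. and Koren, T. Lazy OCO: online convex optimization on a switching budget. *COLT*, 2021. Corrected version: arXiv:2102.03803.
- Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Tsuda, K., Rätsch, G., and Warmuth, M. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
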